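\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\psib}{\psi_{\mathrm{b}}}
\newcommand{\psis}{\psi_{\mathrm{s}}}
\newcommand{\psisc}{\bar\psi_{\mathrm{s}}}
\newcommand{\psiu}{\psi_{\mathrm{b,u}}}
\newcommand{\Ib}{I^{\mathrm{b}}}
\newcommand{\Is}{I^{\mathrm{s}}}
\newcommand{\Qb}{Q_\beta^{\mathrm{b}}}
\newcommand{\Qs}{Q_\beta^{\mathrm{s}}}

\newtheorem{theorem}{Theorem}[section]

\title{A Counting Proof of the Free Energy Formula\\ for Soft Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, elementary proof of Merhav's two-branch formula for the annealed free energy of the output distribution of a random fixed-composition code. It applies to every discrete memoryless channel with finite alphabets, every rate $R>0$ and every inverse temperature $\beta>0$. The output distribution is a mixture of polynomially many distributions, one per joint type. Each of them has a support of size at most an explicit number $L$, and with overwhelming probability none of its atoms exceeds $n^2/L$, where $n$ is the block length. Since the atoms add up to one, these two upper bounds determine all its power sums up to polynomial factors. The proof needs no binomial moment formula and no lower-tail estimate, and it has no case distinction on $\beta$ or between bulk and sparse types. It also shows that the quenched and annealed free energies coincide for all $\beta,R>0$. This determines the quenched free energy in the regions left open by Merhav.
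\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

When a uniformly chosen word of a codebook $\cC=\{x^n(1),\ldots,x^n(M)\}$ is sent through a discrete memoryless channel (DMC) $W$, the output has the law
\begin{equation}
P_{Y^n|\cC}(y^n)=\frac1M\sum_{m=1}^M W^n(y^n|x^n(m)).
\label{eq:output}
\end{equation}
The theory of soft covering \cite{wyner,hanverdu} compares this law with a product distribution. Merhav \cite{merhav} examined it instead through the partition function
\begin{equation}
Z_n(\beta|\cC)=\sum_{y^n}\bigl[P_{Y^n|\cC}(y^n)\bigr]^\beta,\qquad\beta>0.
\label{eq:Z}
\end{equation}
His main result \cite[Theorem 3.1]{merhav} concerns random fixed-composition codes of rate $R$. It states that the exponent of $\E\{Z_n(\beta|\cC)\}$, called the \emph{annealed free energy}, is the larger of a \emph{bulk branch} and a \emph{sparse branch}.

The proof in \cite{merhav} fixes $y^n$ and counts the codewords that have a given joint type with it. This count is binomial, and the probabilistic work is done by a quoted theorem \cite[Theorem 4.2]{toolbox}. That theorem gives matching upper and lower exponential estimates of binomial moments of every real order $\beta>0$, in two regimes, according as the mean is exponentially large or exponentially small.

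Our main contribution is a proof that does not need these moments. We fix the joint type and let $y^n$ vary. The normalized counts then form a probability distribution, and we use the following fact.
\begin{quote}
If a probability distribution has at most $L$ atoms, each of mass at most $K/L$, then at least $L/(2K)$ of its atoms have mass at least $1/(2L)$.
\end{quote}
Thus the lower bound on the partition function follows from the same two estimates as the upper bound. The support estimate holds for every code, and the estimate on the atoms is a single exponential moment, computed in one line. Neither involves $\beta$.

Since the resulting bounds hold for individual codebooks, they also give the \emph{quenched} free energy, which is the exponent of $Z_n(\beta|\cC)$ for a typical code. In \cite[Theorem 3.5]{merhav} it is found by a separate argument, for $\beta\ge1$ and $R$ above a critical rate $R^\star(\beta)$, where it equals the bulk branch. The other regions are left open there. We show that it equals the annealed free energy for all $\beta,R>0$. In particular, it is strictly larger than the bulk branch when $\beta\ge1$ and $0<R<R^\star(\beta)$. For completeness, we also recover the phase boundary theorem \cite[Theorem 3.9]{merhav}.

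Among earlier works, the closest in method is that of Yu \cite{yu}, which continues the study of R\'enyi resolvability by Yu and Tan \cite{yutan}. For a uniform target distribution, \cite[Theorem 2]{yu} gives equivalent variational expressions for the \emph{best} code of a given composition. The main tool in that paper is a strong packing--covering lemma \cite[Lemma 7]{yu}, proved by Chernoff and union bounds. It controls the same type-by-type output distributions that we use. It treats types with mutual information below and above the rate separately, and for the former it bounds the counts from both sides. The idea of controlling these distributions at all outputs at once should therefore be credited to \cite{yu}. Our observation is that the free energy needs only a packing bound, and that after normalization this bound has one statement and one proof for all types.

The exponential-moment bound itself is standard; see Csisz\'ar and Narayan \cite{cn} for its use in packing lemmas, and Cuff \cite{cuff} for super-exponential probability bounds in soft covering. Li, Li and Yu \cite{lly} obtained the corresponding R\'enyi divergence exponents for i.i.d.\ codebooks. Merhav \cite{merhav2} studied the equality of quenched and annealed exponents for a hypothesis test associated with \eqref{eq:output}. His analysis of the false-alarm probability uses inclusion--exclusion for sparse types and a lower-tail Chernoff bound for bulk types. In our problem, the counting fact above does the work of both.

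The paper is organized as follows. Section~\ref{sec:model} sets up the notation and lists the facts about types that we use. Section~\ref{sec:annealed} proves the free energy formula, and then deduces self-averaging and the phase boundary. Section~\ref{sec:example} works out a Z-channel example, Section~\ref{sec:implications} records two implications, and Section~\ref{sec:conclusion} concludes.

\section{Model, Definitions and Notation}
\label{sec:model}

The model is that of \cite{merhav}. The alphabets $\cX$ and $\cY$ are finite, $W^n(y^n|x^n)=\prod_iW(y_i|x_i)$, and $W$ may have zero entries. Logarithms are natural, and $\sup\emptyset=-\infty$. Fix an input distribution $P_X$ and a rate $R>0$. The $M=\lfloor e^{nR}\rfloor$ codewords are independent and uniform on the type class $\cT(P_X)$, and $n$ runs through the block lengths for which this class is nonempty. The annealed free energy is
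\begin{equation}
\psi(\beta,R)=\lim_{n\to\infty}\frac1n\log\E\{Z_n(\beta|\cC)\}.
\label{eq:psi}
\end{equation}
The existence of this limit is part of what we prove.

For a joint distribution $Q$ on $\cX\times\cY$, the induced entropies and mutual information are written $H_Q(Y)$, $H_Q(Y|X)$ and $I_Q=I_Q(X;Y)$. We write $I(X;Y)$ for the mutual information under $P_X\times W$. Let
\begin{equation}
\ell(Q)=-\sum_{x,y}Q(x,y)\log W(y|x)=H_Q(Y|X)+D(Q_{Y|X}\|W|P_X),
\end{equation}
where $D$ is the conditional Kullback--Leibler divergence. A pair of sequences of joint type $Q$ satisfies $W^n(y^n|x^n)=e^{-n\ell(Q)}$.

Let $\cQ$ be the set of all $Q$ with $Q_X=P_X$ that vanish wherever $W$ does. It is compact, and $\ell$ is continuous on it. Any other $Q$ with marginal $P_X$ has $\ell(Q)=\infty$, so it affects none of the sums and suprema below. Let $\cQ_n$ be the set of joint types of length $n$ in $\cQ$. Every $Q\in\cQ$ is within $1/n$, entrywise, of a member of $\cQ_n$: round the numbers $nQ(x,y)$ up or down so as to keep the integer row sums $nP_X(x)$.

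For $Q\in\cQ_n$ and $x^n\in\cT(P_X)$, the \emph{shell} $\cT_Q(x^n)$ is the set of $y^n$ whose joint type with $x^n$ is $Q$. It lies in the type class $\cT(Q_Y)$, and its size does not depend on $x^n$. Put
\[
A_Q=|\cT_Q(x^n)|,\qquad B_Q=|\cT(Q_Y)|,\qquad J=(n+1)^{|\cX||\cY|}.
\]
The only results we quote are the basic counting bounds of the method of types \cite[Chapter 2]{ck}:
\begin{equation}
|\cQ_n|\le J,\qquad
\frac1J\le\frac{A_Q}{e^{nH_Q(Y|X)}}\le1,\qquad
\frac1J\le\frac{B_Q}{e^{nH_Q(Y)}}\le1.
\label{eq:types}
\end{equation}

\section{The Free Energy and its Phase Structure}
\label{sec:annealed}

We begin with the main theorem of \cite{merhav}.

\begin{theorem}[Annealed free energy]
\label{thm:annealed}
For all $\beta>0$ and $R>0$, the limit \eqref{eq:psi} exists and
\begin{equation}
\psi(\beta,R)=\max\{\psib(\beta,R),\psis(\beta,R)\},
\end{equation}
where
\begin{align}
\psib(\beta,R)&=\sup_{Q\in\cQ:\,I_Q\le R}\bigl[H_Q(Y)-\beta\bigl(I_Q+\ell(Q)\bigr)\bigr],\\
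\psis(\beta,R)&=(1-\beta)R+\sup_{Q\in\cQ:\,I_Q>R}\bigl[H_Q(Y|X)-\beta\ell(Q)\bigr].
\label{eq:sparse}
\end{align}
\end{theorem}

The two branches come from a single continuous function on $\cQ$. Define
\begin{equation}
F(Q)=H_Q(Y|X)-\beta\ell(Q),\qquad G(Q)=F(Q)+(1-\beta)\min\{I_Q,R\}.
\end{equation}
Since $H_Q(Y)=H_Q(Y|X)+I_Q$, the branches are the suprema of $G$ over $\{I_Q\le R\}$ and over $\{I_Q>R\}$. The theorem therefore says that
\begin{equation}
\psi(\beta,R)=\max_{Q\in\cQ}G(Q).
\label{eq:unified}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:annealed}]
For $Q\in\cQ_n$, let $U_Q$ be the law of a uniform point in the shell of a uniformly chosen codeword:
\[
U_Q(y^n)=\frac1{MA_Q}\sum_{m=1}^M\mathbf 1\{y^n\in\cT_Q(x^n(m))\}.
\]
Its support is a union of $M$ shells inside $\cT(Q_Y)$, so it has at most
\[
L_Q=\min\{B_Q,\,MA_Q\}
\]
atoms. Sorting the terms of \eqref{eq:output} by joint type gives
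\begin{equation}
P_{Y^n|\cC}=\sum_{Q\in\cQ_n}w_QU_Q,\qquad w_Q=A_Qe^{-n\ell(Q)}.
\label{eq:mixture}
\end{equation}

\medskip\noindent
\emph{Step 1: there are no large atoms.}
Fix $Q\in\cQ_n$ and $y^n\in\cT(Q_Y)$. The law of each codeword is invariant under permutations of the coordinates, so the distribution $\E\{U_Q\}$ is uniform on $\cT(Q_Y)$. Hence $L_QU_Q(y^n)$ has mean $L_Q/B_Q\le1$. It is a sum of independent variables $\xi_1,\ldots,\xi_M$, one per codeword, with $0\le\xi_m\le L_Q/(MA_Q)\le1$. As $2^t\le1+t$ on $[0,1]$,
\begin{equation}
\E\bigl\{2^{L_QU_Q(y^n)}\bigr\}\le\prod_{m}(1+\E\xi_m)\le\exp\Bigl(\sum_m\E\xi_m\Bigr)\le e.
\label{eq:mgf}
\end{equation}
Let $\cE_n$ be the event that $U_Q(y^n)\le n^2/L_Q$ for all $Q\in\cQ_n$ and all $y^n$. By Markov's inequality and the union bound,
\begin{equation}
\Pr\{\cE_n^{\mathrm c}\}\le eJ|\cY|^n\,2^{-n^2}.
\label{eq:bad}
\end{equation}

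\medskip\noindent
\emph{Step 2: counting atoms.}
Let $\Lambda_n=\max_{Q\in\cQ_n}w_Q^\beta L_Q^{1-\beta}$, a nonrandom number. We claim that on $\cE_n$,
\begin{equation}
\frac{\Lambda_n}{2^{\beta+1}n^2}\le Z_n(\beta|\cC)\le J^{\beta+1}n^{2\beta}\Lambda_n.
\label{eq:sandwich}
\end{equation}
The sum \eqref{eq:mixture} is pointwise at most $J$ times its largest term. Therefore
\[
Z_n(\beta|\cC)\le J^\beta\sum_{Q\in\cQ_n}\sum_{y^n}[w_QU_Q(y^n)]^\beta
\le J^\beta\sum_{Q\in\cQ_n}L_Q\Bigl(\frac{n^2w_Q}{L_Q}\Bigr)^{\beta},
\]
which gives the upper bound. Next, the atoms of $U_Q$ that are smaller than $1/(2L_Q)$ have total mass at most $1/2$. The others have total mass at least $1/2$, and each is at most $n^2/L_Q$, so there are at least $L_Q/(2n^2)$ of them. Since $P_{Y^n|\cC}\ge w_QU_Q$,
\[
Z_n(\beta|\cC)\ge\frac{L_Q}{2n^2}\Bigl(\frac{w_Q}{2L_Q}\Bigr)^{\beta}
\qquad\text{for every }Q\in\cQ_n,
\]
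which gives the lower bound.

\medskip\noindent
\emph{Step 3: taking exponents.}
By \eqref{eq:types}, uniformly over $Q\in\cQ_n$,
\begin{align*}
\tfrac1n\log w_Q&=H_Q(Y|X)-\ell(Q)+o(1),\\
\tfrac1n\log L_Q&=H_Q(Y|X)+\min\{I_Q,R\}+o(1).
\end{align*}
Multiply these by $\beta$ and $1-\beta$, respectively, and add. Since $G$ is continuous and types approximate every point of $\cQ$,
\begin{equation}
\frac1n\log\Lambda_n=\max_{Q\in\cQ_n}G(Q)+o(1)\longrightarrow\max_{Q\in\cQ}G(Q).
\label{eq:Lambda}
\end{equation}
By \eqref{eq:sandwich} and $\Pr\{\cE_n\}\to1$, the contribution of $\cE_n$ to $\E\{Z_n(\beta|\cC)\}$ has this finite exponent. Every code satisfies $Z_n(\beta|\cC)\le|\cY|^n$, so by \eqref{eq:bad} the contribution of $\cE_n^{\mathrm c}$ is at most $2^{-n^2+O(n)}$. This proves \eqref{eq:unified}.
\end{proof}

\noindent\emph{Remark.}
To allow an arbitrary $P_X$ and all block lengths, one may draw the codewords from $\cT(P_n)$, where the types $P_n$ tend to $P_X$. Only the convergence in \eqref{eq:Lambda} needs a comment, with $\cQ_n$ now having marginal $P_n$. The function $G$ is continuous on the compact set of all joint distributions that vanish where $W$ does. Limit points of maximizers over $\cQ_n$ lie in $\cQ$. Conversely, any $Q\in\cQ$ is approximated by rounding $nP_n(x)Q(y|x)$, where we take $Q(\cdot|x)=W(\cdot|x)$ if $P_X(x)=0$.

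\subsection{Self-Averaging at All Rates and Temperatures}

The bounds \eqref{eq:sandwich} apply to each codebook in $\cE_n$, so the typical behavior requires no further estimate.

\begin{theorem}[Quenched free energy]
\label{thm:quenched}
Fix $R>0$. With probability one, simultaneously for all $\beta>0$,
\[
\lim_{n\to\infty}\frac1n\log Z_n(\beta|\cC)=\psi(\beta,R).
\]
Moreover, $\frac1n\E\{\log Z_n(\beta|\cC)\}\to\psi(\beta,R)$ for every $\beta>0$.
\end{theorem}

\begin{proof}
The event $\cE_n$ does not depend on $\beta$. By \eqref{eq:bad} and the Borel--Cantelli lemma, it almost surely occurs for all large $n$, whatever the dependence between codebooks of different lengths. The first claim now follows from \eqref{eq:sandwich} and \eqref{eq:Lambda}. The second follows by bounded convergence, because $|\cY|^{-n\beta}\le Z_n(\beta|\cC)\le|\cY|^n$ for every code.
\end{proof}

\subsection{The Phase Boundary}

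This subsection is not needed for the two theorems above. Following \cite{merhav}, define
\begin{gather*}
C(\beta)=\sum_xP_X(x)\log\sum_y[W(y|x)]^\beta,\qquad
\Qs(y|x)=\frac{[W(y|x)]^\beta}{\sum_{y'}[W(y'|x)]^\beta},\\
\psiu(\beta)=\max_{Q\in\cQ}\bigl[F(Q)+(1-\beta)I_Q\bigr].
\end{gather*}
Let $\Qb$ be any maximizer in the last line. Let $\Ib(\beta)$ and $\Is(\beta)$ be the mutual informations under $\Qb$ and $P_X\times\Qs$, respectively. Set
\[
R^\star(\beta)=\frac{C(\beta)-\psiu(\beta)}{\beta-1}\quad(\beta>1),\qquad R^\star(1)=I(X;Y).
\]

The phase analysis of \cite{merhav} counts a distribution with $I_Q=R$ as feasible for both branches (see Definition 3.3 there). To make this explicit, we write $\psisc$ for \eqref{eq:sparse} with the constraint $I_Q\ge R$. By \eqref{eq:unified}, we also have $\psi=\max\{\psib,\psisc\}$.

\begin{theorem}[Phase boundary]
\label{thm:phase}
Let $\beta\ge1$ and $R>0$.
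\begin{itemize}
\item[(a)] If $R\le\Is(\beta)$, then $\psisc(\beta,R)=C(\beta)+(1-\beta)R$.
\item[(b)] We have $\Ib(\beta)\le R^\star(\beta)\le\Is(\beta)$. The value $\psisc(\beta,R)$ is larger than, equal to, or smaller than $\psib(\beta,R)$ according as $R$ is smaller than, equal to, or larger than $R^\star(\beta)$. Furthermore,
\begin{equation}
\psi(\beta,R)=C(\beta)+(1-\beta)\min\{R,R^\star(\beta)\}.
\label{eq:closed}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Substituting the definition of $\Qs$ gives
\begin{equation}
F(Q)=C(\beta)-D(Q_{Y|X}\|\Qs|P_X).
\label{eq:gibbs}
\end{equation}
Thus $F$ has maximum $C(\beta)$ on $\cQ$, attained only at $P_X\times\Qs$. This proves (a).

For $\beta>1$, equation \eqref{eq:gibbs} yields
\[
R^\star(\beta)=\min_{Q\in\cQ}\Bigl[I_Q+\frac{D(Q_{Y|X}\|\Qs|P_X)}{\beta-1}\Bigr].
\]
Evaluating at the minimizer $\Qb$ and at $P_X\times\Qs$ shows that $\Ib(\beta)\le R^\star(\beta)\le\Is(\beta)$. Consequently,
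\begin{align*}
\psib(\beta,R)&\le C(\beta)+(1-\beta)R^\star(\beta),&&\text{with equality if }R\ge R^\star(\beta),\\
\psisc(\beta,R)&\le C(\beta)+(1-\beta)R,&&\text{with equality if }R\le R^\star(\beta).
\end{align*}
Indeed, the right-hand sides are the unconstrained maxima, and their maximizers are feasible in the stated ranges. Comparing the two lines proves (b).

For $\beta=1$, we have $G=F$, $C(1)=0$, and $\Ib(1)=\Is(1)=I(X;Y)$. Each branch equals $0$ if its compact feasible set contains $P_X\times W$, and is negative otherwise. This again gives (b).
\end{proof}

For $R<\Is(\beta)$, equation \eqref{eq:gibbs} gives $\psis=\psisc$, and for $R>\Is(\beta)$ we have $\psis\le\psisc<\psib$. So the theorem also holds with $\psis$, except possibly at $R=\Is(\beta)$. At that rate the convention is needed: for the noiseless binary channel with uniform input and $R=\log2$, no $Q$ has $I_Q>R$.

\section{A Numerical Example}
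\label{sec:example}

Consider the Z-channel of \cite[Section 4]{merhav}, with $W(0|0)=1$, $W(0|1)=0.45$ and uniform binary input, at $\beta=2$. Here $C(2)=\frac12\log0.505\approx-0.3416$. A member of $\cQ$ is determined by $t=Q(1|1)$, and
\[
F(Q)-I_Q=-h(t/2)-d(t\|0.55),
\]
where $h$ and $d$ are the binary entropy and divergence. The derivative in $t$ is
\[
\log\frac{11(1-t)}{9\sqrt{t(2-t)}}.
\]
It is decreasing and vanishes at $t=1-9/\sqrt{202}$. Hence
\[
\psiu(2)=\log\frac{0.45+\sqrt{0.505}}2\approx-0.5442,\qquad R^\star(2)\approx0.2026.
\]
At $R=0.12$, Theorem~\ref{thm:quenched} and \eqref{eq:closed} show that $\frac1n\log Z_n(2|\cC)$ tends almost surely to $C(2)-0.12\approx-0.4616$. The bulk branch is at most $\psiu(2)$, so it falls short of the typical value by more than $0.08$ nats.

\section{Implications}
\label{sec:implications}

\noindent
1.~\emph{The sparse branch describes typical codes.}
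For $\beta\ge1$ and $R>R^\star(\beta)$, Theorems~\ref{thm:quenched} and~\ref{thm:phase} recover \cite[Theorem 3.5]{merhav}. For $\beta\ge1$ and $0<R<R^\star(\beta)$, they show that the quenched free energy is the sparse branch, which is strictly above the bulk branch. The informal discussion in \cite{merhav} attributes this excess to rare codebooks, but in fact every codebook exhibits it. The inequality $(\sum_ma_m)^\beta\ge\sum_ma_m^\beta$, valid for $a_m\ge0$ and $\beta\ge1$, gives
\[
Z_n(\beta|\cC)\ge M^{1-\beta}e^{nC(\beta)}
\]
for every code of composition $P_X$. When $I_Q>R$, a given $y^n$ is unlikely to lie in any of the $M$ shells. The shells are nevertheless always present, and the sum \eqref{eq:Z} runs over all their points. The same feature of sparse types is used in \cite[Section 3]{merhav2}.

\medskip\noindent
2.~\emph{R\'enyi entropy rates.}
For $\beta\ne1$, the R\'enyi entropy of the output is $H_\beta(P_{Y^n|\cC})=\frac1{1-\beta}\log Z_n(\beta|\cC)$. For each $R>0$, almost every sequence of codebooks therefore satisfies
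\[
\frac1nH_\beta(P_{Y^n|\cC})\longrightarrow\frac{\psi(\beta,R)}{1-\beta}
\qquad\text{for all }\beta\in(0,1)\cup(1,\infty).
\]

\section{Conclusion}
\label{sec:conclusion}

In the partition function, each joint type $Q$ acts, up to polynomial factors, like a mass $w_Q$ spread evenly over $L_Q$ points. The number $L_Q$ is the smaller of the size of the output type class and the total size of the $M$ shells, and the two terms of this minimum are the bulk and sparse branches. The one probabilistic estimate needed to justify this picture is \eqref{eq:mgf}. It yields both the annealed and the quenched free energy of the fixed-composition ensemble for all $\beta,R>0$.

\begin{thebibliography}{99}

\bibitem{merhav}
N.~Merhav, ``A statistical-physics refinement of soft covering,'' arXiv:2605.01839, 2026.

\bibitem{wyner}
A.~D.~Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~21, no.~2, 1975.

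\bibitem{hanverdu}
T.~S.~Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~39, no.~3, 1993.

\bibitem{toolbox}
N.~Merhav and N.~Weinberger, ``A toolbox for refined information-theoretic analyses with applications,'' arXiv:2406.00744. The theorem number is as cited in \cite{merhav}; see Section 4.3 of the arXiv version.

\bibitem{yu}
L.~Yu, ``R\'enyi resolvability, noise stability, and anti-contractivity,'' arXiv:2402.07660, 2024.

\bibitem{yutan}
L.~Yu and V.~Y.~F.~Tan, ``R\'enyi resolvability and its applications to the wiretap channel,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~65, no.~3, 2019.

\bibitem{cn}
I.~Csisz\'ar and P.~Narayan, ``The capacity of the arbitrarily varying channel revisited: positivity, constraints,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~34, no.~2, 1988.

\bibitem{cuff}
P.~Cuff, ``Soft covering with high probability,'' in \emph{Proc.\ IEEE Int.\ Symp.\ Inf.\ Theory}, 2016.

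\bibitem{lly}
S.-B.~Li, K.~Li and L.~Yu, ``Two-parameter R\'enyi information quantities with applications to privacy amplification and soft covering,'' arXiv:2511.02297, 2025.

\bibitem{merhav2}
N.~Merhav, ``Soft covering via hypothesis testing: typical-code exponents and mismatched detection,'' arXiv:2606.08124, 2026.

\bibitem{ck}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
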